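# The Minimum Consistent DFA Problem Has No Polynomial Approximation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt and Warmuth proved that, unless P = NP, there is no constant $k$ for which a polynomial-time algorithm can always fit a labeled sample of binary words with an NFA of fewer than $opt^k$ states. Here $opt$ is the size of the smallest DFA that fits the sample. We give a short proof by a direct reduction from graph 3-colorability. The gap comes from the pigeonhole principle and a maximal independent set. No algebra, graph product, or earlier hardness of approximation is used. The construction also yields their results for regular expressions, regular grammars, and linear grammars. When the alphabet is part of the input, it rules out approximation within any function of $opt$.

**Key Words and Phrases:** Finite automata; graph coloring; grammatical inference; nonapproximability

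## 1. *Introduction*

Suppose that a small deterministic finite automaton (DFA) accepts every word of a finite set POS and no word of a finite set NEG. Given only the two sets, can we efficiently find an automaton that does the same and is not much larger? The main theorem of Pitt and Warmuth [13, Theorem 6.1] says that we cannot, unless P = NP. It holds over the alphabet $\{0,1\}$, it allows any polynomial loss in size, and it allows the output to be a nondeterministic automaton (NFA).

We reprove this theorem in full as Theorem 4.1. The only complexity result we use is that 3-colorability is NP-complete.

The idea is to let a word describe a way of merging vertices of a graph $G$. There is one positive example, and it merges no two distinct vertices. A small NFA that accepts it must repeat states, and so must accept shortened versions that do merge vertices. If $G$ is not 3-colorable, a constant number of these deletions produce a non-3-colorable subgraph of constant size. All such shortened words can be listed in polynomial time, and they are the negative examples.

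For an alphabet that grows with the input, the argument excludes approximation within any function of $opt$ (Theorem 3.1). The bound obtained in [13] for this case is $opt^{(1-\epsilon)\log\log opt}$.

1.1. EARLIER HARDNESS RESULTS. The NP-hardness of the exact problem goes back to Gold [8] and Angluin [1]; see [11] for a careful treatment of DFAs over two letters. Li and Vazirani [10] excluded approximation factors below $9/8$.

Pitt and Warmuth reduce from 1-in-3-SAT, using automata that count modulo a large prime. They force a loop in any small consistent NFA and read off a system of linear equations from it. They then find a constant-size subsystem that contradicts the formula, and compress it into one equation by a counting argument over the finite field.

A second proof follows from the work of Chalermsook, Laekhanukit, and Nanongkai [3]. For samples of size $N$, they show that it is NP-hard to distinguish those with a consistent DFA of size $N^\epsilon$ from those with no consistent NFA of size below $N^{1/2-\epsilon}$. This is quantitatively stronger. Its proof applies graph products to the $n^\epsilon$ versus $n^{1-\epsilon}$ hardness of chromatic number [5, 15], which rests on the PCP theorem. Dumitru, Yoshinaka, and Shinohara [4] also start from [15] in their recent study of prefix-closed samples and deterministic outputs.

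Over a growing alphabet, a gap of four states versus any constant for *deterministic* outputs follows from Zhang's reduction [14] (see [4, Section 3]) and the recently announced hardness of coloring 3-colorable graphs with constantly many colors [12]. Barto and Kozik [2] obtain gaps for other problems without the PCP theorem, and they too work with all constant-size sets of variables. We use none of these results.

1.2. WHAT IS BORROWED AND WHAT IS NEW. The closest work is [13], and we take five ideas from it:

- a single positive word that covers every constant-size set of variables;
- splicing that word at a repeated state (their *bridges*);
- a maximal set on which the splices impose no constraint (their *core*);
- negative examples justified by a constant-size part of the instance;
- the encoding into two letters by binary trees.

The pigeonhole argument on squares $uu$ is the standard fooling-set argument for NFAs [7].

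What is new is to replace the counter with a machine that compares two strings of colors and rejects permanently at the first mismatch. A splice then says only that two vertices have the same color, so no linear algebra is needed. The machine enforces any number of such equalities at once, so they need not be compressed into one. Finally, different equalities come from disjoint parts of the positive word, so no loop has to be forced.

Section 2 fixes terminology. Section 3 gives the reduction, and Section 4 deduces the main theorem. Section 5 treats expressions and grammars and is not needed for the main theorem. Section 6 closes with some questions.

## 2. *Definitions*

2.1. REPRESENTATIONS. We use the standard notions of [9] and write $\lambda$ for the empty word. The size of an automaton is its number of states. NFAs have no $\lambda$-transitions, since these can be removed without adding states. The size of a regular expression is its number of symbols. The size of a grammar is the total number of terminal and nonterminal occurrences in its productions. A context-free grammar is *linear* if each right side contains at most one nonterminal, and LIN is the class of such grammars.

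2.2. CONSISTENCY AND APPROXIMATION. A *sample* is a pair (POS, NEG) of disjoint finite sets of words. A representation is *consistent* with it if its language contains POS and avoids NEG. The next definition follows [13].

*Definition 2.1.* For classes of representations $\mathcal A$ and $\mathcal B$, the problem MIN-CON$(\mathcal A,\mathcal B)$ asks for a member of $\mathcal B$ consistent with a given sample. Let $opt$ be the least size of a consistent member of $\mathcal A$. The problem is *$f(opt)$-approximable* if, for some positive integer $c$ (the *threshold*), a polynomial-time algorithm returns a consistent member of $\mathcal B$ of size less than $f(opt)$ whenever $opt\ge c$.

The alphabet is part of the input unless a superscript $\{0,1\}$ fixes it.

2.3. GRAPH COLORING. A *3-coloring* of a graph maps its vertices to $\{1,2,3\}$ so that the ends of each edge receive different values. In particular, a graph with a loop has no 3-coloring. Deciding whether a graph is 3-colorable is NP-complete [6]. By adding isolated vertices, we may assume that the number of vertices exceeds any given constant.

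## 3. *Forcing an Arbitrary Gap*

THEOREM 3.1. *Unless P = NP, there is no function $f$ for which MIN-CON(DFA, NFA) is $f(opt)$-approximable.*

Let $d\ge2$ and $\ell\ge1$ be integers, and let $G=(V,E)$ be a graph with $n\ge d$ vertices. We construct a sample $R_{d,\ell}(G)$ over the alphabet $V$ with the following properties.

LEMMA 3.2. *For fixed $d$, the sample can be computed in time polynomial in $n$ and $2^\ell$.*

LEMMA 3.3. *If $G$ is 3-colorable, some consistent DFA has fewer than $2\cdot3^\ell$ states.*

LEMMA 3.4. *If $G$ is not 3-colorable, every consistent NFA has at least $d^\ell$ states.*

LEMMA 3.5. *In either case, every consistent NFA has at least $2\ell$ states.*

The last lemma serves only to lift $opt$ above the threshold.

PROOF OF THEOREM 3.1. Suppose that an algorithm achieves $f$ with threshold $c$. Take $\ell=c$, and a constant $d\ge2$ with $d\ge f(j)$ for all $j<2\cdot3^c$. By Lemma 3.5, the algorithm's guarantee applies to $R_{d,\ell}(G)$. By Lemmas 3.3 and 3.4, its output has fewer than $d$ states exactly when $G$ is 3-colorable. By Lemma 3.2, this test takes polynomial time. □

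3.1. THE SAMPLE. Call a word over $V$ *aligned* if its length is a multiple of $2\ell$. An aligned word splits into consecutive *blocks* $uv$ with $|u|=|v|=\ell$. The block $uv$ *merges* the $i$th letter of $u$ with the $i$th letter of $v$, for each $i$.

For an aligned word $w$, consider the equivalence relation on $V$ generated by the merges of all its blocks, and write $[x]$ for the class of $x$. The graph $G/w$ has these classes as vertices. It has an edge $[x][y]$, possibly a loop, for every edge $xy$ of $G$.

Call a word $w$ *bad* if it is not aligned, or if some set of fewer than $d$ vertices of $G/w$ induces a subgraph that is not 3-colorable.

Define
$$q=\prod_{\substack{S\subseteq V\\ |S|=d}}\ \ \prod_{u\in S^\ell}uu,$$
where each product is a concatenation in any fixed order. We call the inner product the *section* of $S$. The sample $R_{d,\ell}(G)$ is as follows.

- POS contains only $q$.
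- NEG contains every bad word obtained from $q$ by deleting at least one and at most $d^2$ disjoint nonempty substrings.

The negative examples are shorter than $q$, so the two sets are disjoint.

PROOF OF LEMMA 3.2. The length $|q|=2\ell d^\ell\binom nd$ is polynomial in $n$ and $2^\ell$. There are at most $(|q|+1)^{2d^2}$ ways to choose the deletions. To test an aligned result $w$, build $G/w$ and try every assignment of colors to each of its $O(n^d)$ sets of fewer than $d$ vertices. □

3.2. A SMALL CONSISTENT COMPARISON MACHINE.

PROOF OF LEMMA 3.3. Let $\tau$ be a 3-coloring of $G$, extended to words letter by letter. The DFA stores the colors of the first $\ell$ letters of a block in a queue. For each of the next $\ell$ letters, it removes the front of the queue and compares it with that letter's color. A mismatch leads to a dead state. After $\ell$ matches the machine is back in its initial state, which is the only accepting state.

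The queue has length $0,\dots,\ell-1$ in the storing states and length $1,\dots,\ell$ in the comparing states. The number of states is therefore
$$\sum_{i=0}^{\ell-1}3^i+\sum_{i=1}^{\ell}3^i+1=2\cdot3^\ell-1 .$$

The machine accepts exactly the aligned words in which every block $uv$ satisfies $\tau(u)=\tau(v)$. In particular, it accepts $q$. If it accepts $w$, then $\tau$ is constant on each class $[x]$ and so gives a 3-coloring of $G/w$. Hence the machine rejects every bad word. □

3.3. FORCING LARGE NFAS. The *positions* $0,\dots,|q|$ of $q$ are its two ends and the boundaries between its letters. Given a labeling of the positions, a *cut* is the substring between two distinct positions with the same label.

If the labels are the states of an accepting run of an NFA, each cut is read along a closed walk. The NFA therefore accepts every word obtained from $q$ by deleting disjoint cuts. Both lower bounds use this observation.

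PROPOSITION 3.6. *Suppose that $G$ is not 3-colorable and that the positions of $q$ are labeled with fewer than $d^\ell$ labels. Then an aligned bad word can be obtained from $q$ by deleting at least one and at most $d^2$ disjoint cuts.*

PROOF. *Step 1: Among any $d$ vertices, two can be merged.* The section of a $d$-element set $S$ has $d^\ell$ blocks. Two of them, say $uu$ and a later block $vv$, have the same label at their midpoints. Deleting the cut between these midpoints leaves a single block in their place:
$$u\,\underbrace{u\ \cdots\ v}_{\text{cut}}\,v\quad\longmapsto\quad uv .$$
Since $u\ne v$, this block merges two distinct vertices of $S$. Choose one such pair and call it the *link* of $S$.

Each section supplies just one link, so distinct links have cuts in distinct sections. Hence any $r$ links can be merged simultaneously by deleting $r$ disjoint cuts, and the resulting word is aligned.

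*Step 2: The links fold $G$ onto a small graph.* Let $C$ be a maximal subset of $V$ that contains no link. Every $d$-element set contains a link, so $|C|<d$. By maximality, each $x\notin C$ forms a link with some vertex $\rho(x)\in C$. Put $\rho(x)=x$ for $x\in C$.

Let $H$ be the graph on $C$ with an edge $\rho(x)\rho(y)$, possibly a loop, for every edge $xy$ of $G$. Composing a 3-coloring of $H$ with $\rho$ would give a 3-coloring of $G$. So $H$ is not 3-colorable.

*Step 3: A few links suffice to exhibit $H$.* Counting loops, $H$ has at most $d(d-1)/2$ edges. For each of them, choose one edge of $G$ that $\rho$ maps onto it. Let $X$ consist of the ends of the chosen edges and one vertex outside $C$, so that $1\le|X\setminus C|\le d^2$. Delete the cuts for the links $\{x,\rho(x)\}$ with $x\in X\setminus C$, and call the resulting aligned word $w$.

In $G/w$ we have $[x]=[\rho(x)]$ for all $x\in X$. Each chosen edge $xy$ therefore gives an edge $[\rho(x)][\rho(y)]$ of $G/w$. In other words, the map $z\mapsto[z]$ sends every edge of $H$ to an edge of $G/w$. As $H$ is not 3-colorable, neither is the subgraph induced by the classes $[z]$ with $z\in C$. There are fewer than $d$ of these classes, so $w$ is bad. □

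PROOF OF LEMMA 3.4. Suppose that an NFA with fewer than $d^\ell$ states accepts $q$. Label the positions by the states of an accepting run. The word given by Proposition 3.6 is then accepted and belongs to NEG. □

PROOF OF LEMMA 3.5. If an NFA with fewer than $2\ell$ states accepts $q$, an accepting run repeats a state among positions $0,\dots,2\ell-1$. Deleting the resulting cut leaves an accepted word that is not aligned, and this word belongs to NEG. □

## 4. *Passing to Two Letters*

THEOREM 4.1 (PITT AND WARMUTH). *Unless P = NP, there is no positive integer $k$ for which MIN-CON$(\mathrm{DFA}^{\{0,1\}},\mathrm{NFA}^{\{0,1\}})$ is $opt^k$-approximable.*

PROOF. Suppose that an algorithm achieves $opt^k$ with threshold $c$. Put $d=12^k$. Given a graph $G$ with $n\ge d$ vertices, put $\ell=c+\lceil\log_2 n\rceil$. Assign distinct $\ell$-bit codes to the vertices, and replace each letter in $R_{d,\ell}(G)$ by its code. Since $2^\ell=O(n)$, Lemma 3.2 shows that this binary sample is computable in polynomial time.

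An NFA consistent with the binary sample gives an NFA on the same states that is consistent with $R_{d,\ell}(G)$: let the letter $x$ lead from $s$ to $t$ whenever its code does. Thus Lemmas 3.4 and 3.5 hold for the binary sample. In particular $opt\ge2\ell\ge c$, so the algorithm's guarantee applies.

If $G$ is not 3-colorable, the output has at least $d^\ell$ states by Lemma 3.4.

If $G$ is 3-colorable, take the DFA of Lemma 3.3. Replace each state by a binary tree of $2^\ell-1$ states that reads one code and moves to the root of the appropriate next tree. Unused codes lead to the tree of the dead state. This gives $opt<2\cdot3^\ell\cdot2^\ell\le12^\ell$, so the output has fewer than $12^{k\ell}=d^\ell$ states.

Counting the states of the output therefore decides 3-colorability in polynomial time. □

The proof uses only the size of the output. It shows that, for every $k$, it is NP-hard to distinguish binary samples with a consistent DFA of fewer than $t$ states from those with no consistent NFA of fewer than $t^k$ states, where $t$ is part of the input. This holds even with a single positive example.

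## 5. *Forcing Large Expressions and Grammars*

COROLLARY 5.1. *Theorems 3.1 and 4.1 remain true when the output is a regular expression or a regular grammar.*

PROOF. The textbook constructions [9] convert either representation, of size $s$, in polynomial time into an equivalent NFA with $O(s)$ states. The constant factor is absorbed by changing $f$ in Theorem 3.1, and by increasing $k$ and the threshold in Theorem 4.1. □

The next result is Theorem 8.1 of [13].

THEOREM 5.2. *Unless P = NP, there is no positive integer $k$ for which MIN-CON(LIN, LIN) is $opt^k$-approximable.*

PROOF. Take $d=36^k$ and $\ell=\lceil\log_2n\rceil$. Let $qq$ be the only positive example. The negative examples are the bad words obtained from $qq$ by deleting at least one and at most $2d^2$ disjoint nonempty substrings. This sample is computable in polynomial time, as in Lemma 3.2. A consistent grammar mentions every vertex, so $opt\ge n$, and we may assume that $n$ exceeds the threshold.

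If $G$ is 3-colorable, the DFA of Lemma 3.3 accepts $qq$ and rejects all bad words. Written as a right linear grammar, it has size less than $6n\cdot3^\ell\le36^\ell$. Hence $opt^k<d^\ell$.

It remains to show that, if $G$ is not 3-colorable, no linear grammar of size less than $d^\ell$ is consistent. Suppose that one is. Split its long productions so that each has the form $A\to xB$, $A\to Bx$, $A\to B$, or $A\to\lambda$, with $x\in V$. The number of nonterminals in the resulting productions is at most the original size, and so is less than $d^\ell$.

Fix a derivation of $qq$. The letters emitted to the left of the nonterminal form a prefix of $qq$, and those emitted to its right form the remaining suffix. So either the first copy of $q$ is emitted entirely on the left, or the second is emitted entirely on the right. Label each position of that copy with the nonterminal present when the derivation first reaches the position.

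A cut now corresponds to a part $A\Rightarrow^*\alpha A\beta$ of the derivation. Omitting this part deletes the cut and one possibly empty substring of the other copy. Disjoint cuts correspond to disjoint parts. By Proposition 3.6, the grammar therefore generates a word $wy$ or $yw$, with $w$ aligned and bad, that arises from $qq$ by at least one and at most $2d^2$ deletions.

If this word is not aligned, it is bad. If it is aligned, its blocks include those of $w$. Further merges can neither enlarge a non-3-colorable subgraph nor make it 3-colorable, so again the word is bad. The grammar thus generates a negative example, a contradiction. □

## 6. *Conclusion*

The polynomial gap of Pitt and Warmuth comes down to comparing $3^\ell$ with $d^\ell$. A machine that knows a 3-coloring needs to remember only $\ell$ colors. When no 3-coloring exists, a consistent machine must distinguish all words of length $\ell$ over some set of $d$ vertices, and $d$ can be any constant.

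The degree of the polynomial bounding our sample size grows with $d$. For this reason the argument does not recover the bounds in terms of sample size in [13, Section 9] and [3], nor does it give a superpolynomial gap over two letters. Can the bounds of [3] be proved without the PCP theorem? It would also be interesting to extend the proof of Theorem 5.2 to arbitrary context-free grammars, a case raised in [13].

## REFERENCES

1. ANGLUIN, D. On the complexity of minimum inference of regular sets. *Inf. Control 39* (1978), 337–350.
2. BARTO, L., AND KOZIK, M. Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2107.09423.
3. CHALERMSOOK, P., LAEKHANUKIT, B., AND NANONGKAI, D. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science*, 2014, pp. 444–453. arXiv:1408.0828.
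4. DUMITRU, R. C., YOSHINAKA, R., AND SHINOHARA, A. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.
5. FEIGE, U., AND KILIAN, J. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci. 57* (1998), 187–199.
6. GAREY, M. R., JOHNSON, D. S., AND STOCKMEYER, L. Some simplified NP-complete graph problems. *Theoret. Comput. Sci. 1* (1976), 237–267.
7. GLAISTER, I., AND SHALLIT, J. A lower bound technique for the size of nondeterministic finite automata. *Inf. Proc. Lett. 59* (1996), 75–77.
8. GOLD, E. M. Complexity of automaton identification from given data. *Inf. Control 37* (1978), 302–320.
9. HOPCROFT, J. E., AND ULLMAN, J. D. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, Reading, Mass., 1979.
10. LI, M., AND VAZIRANI, U. On the learnability of finite automata. In *Proceedings of the 1988 Workshop on Computational Learning Theory*, 1988, pp. 359–370.
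11. LINGG, J., DE OLIVEIRA OLIVEIRA, M., AND WOLF, P. Learning from positive and negative examples: New proof for binary alphabets. *Inf. Proc. Lett. 183* (2024), 106427.
12. OPENAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, September 2026.
13. PITT, L., AND WARMUTH, M. K. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM 40*, 1 (1993), 95–142.
14. ZHANG, C. Minimal consistent DFA from sample strings. *Acta Inf. 57* (2020), 657–670.
15. ZUCKERMAN, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput. 3* (2007), 103–128.
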